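\documentclass[aps,pra]{revtex4-2}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tg}{\mathsf{T}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Trading nonlocality for time: asymptotically good quantum memories on a line with noiseless classical control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stabilizer code with constant rate and linear distance needs an extensive number of long-range interactions.
We show that a memory with the same performance needs no long-range quantum operation at all.
For every $R<1$, we construct a circuit of nearest-neighbor gates and single-qubit measurements on a line of $n$ qubits that stores $Rn$ logical qubits.
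Under local stochastic circuit noise of strength $p$, below a threshold that depends on $R$, it fails with probability $p^{\Omega(n)}$ per time step.
Classical processing has polynomial size and is assumed to be noiseless, instantaneous and nonlocal.
The exponent is optimal up to a constant factor for any connectivity; the previous bound for a constant-rate memory on a line was $\exp(-\exp(\Omega(\log^{1/3}n)))$.
The same guarantee holds for universal computation, at a cost of $\poly(n)$ time steps per logical gate.
As an application, for every $\epsilon>0$ and sufficiently weak constant noise, a circuit with $k$ qubits and $T$ gates can be run with error $\delta$ on a line of $(1+\epsilon)k+O(\log(T/\delta))$ qubits.
The proof uses a hierarchy of high-rate codes, each designed for the particular errors left by the levels below it.
\end{abstract}

\maketitle

\section{Introduction}

A quantum computer has to keep its state intact for much longer than any of its qubits can.
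The threshold theorem says that error correction makes this possible, even if gates only act between neighbors on a line \cite{AB,Got00}.
It does not say how few qubits suffice, and one expects the answer to depend on which qubits are able to interact.

For codes, this expectation is a theorem.
A stabilizer code on $n$ qubits with $k$ logical qubits and distance $d$ is called \emph{good} if $k$ and $d$ are both proportional to $n$.
Codes with local checks are far from good: they have $d=O(1)$ on a line \cite{BT} and $kd^2=O(n)$ in the plane \cite{BPT}.
Baspin \& Krishna \cite{BK} asked how much nonlocality it takes to do better.
They proved that a good low-density parity-check (LDPC) code in the plane has $\Omega(n)$ interactions of length $\widetilde\Omega(\sqrt n)$.
They also ruled out such codes in the \emph{stacked} architecture, where checks become rarer as their range grows.
Dai \& Li \cite{DL} obtained tight bounds for all stabilizer codes in the plane, and Dai, Li \& Tang \cite{DLT} treated higher dimensions.

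What we want from a good code, however, is a good \emph{memory}: a noisy device that holds $\Omega(n)$ logical qubits and fails with probability $\exp(-\Omega(n))$ per time step.
With long-range gates, good LDPC codes \cite{PK,LZ} provide one \cite{Gu,BHKT}.
A circuit can measure a long check using many short gates, so the bounds on codes leave the following open.
\textbf{Question 1:} how much nonlocality does a good quantum memory need?

There is evidence in both directions.
Local circuits cannot extract the syndrome of a good code quickly without many ancillas \cite{DBT,BFS}.
Baspin, Fawzi \& Shayeghi \cite{BFS} showed that local error correction of constant depth cannot combine a constant rate with a vanishing error.
On the other hand, long checks need not be measured in every round \cite{BG}.
Pattison, Krishna \& Preskill \cite{PKP} protected a slow syndrome measurement with surface codes, and obtained a local memory of inverse polylogarithmic rate.
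The closest work to ours is that of Gidney \& Bergamaschi \cite{GB}.
Building on the tower of Hamming codes of Yamasaki \& Koashi \cite{YK}, they constructed a memory on a line with rate above $1/20$ and logical error rate $\exp(-\exp(\Omega(\log^{1/3}n)))$.
The exponent in this bound is $n^{o(1)}$.
We know of no geometrically local circuit, in any fixed dimension, that has been shown to reach an exponent linear in $n$, even for one logical qubit.

The exponent determines the cost of long computations.
For any connectivity, keeping $k$ qubits for $T$ steps takes $\Omega(k+\log T)$ noisy qubits \cite{FMS,BHT}.
The bound of \cite{GB} asks for a number of qubits that is quasi-polynomial in $\log T$.
\textbf{Question 2:} does geometry increase the number of qubits needed for a long computation?

We answer both questions, assuming noiseless classical control as in \cite{BFS,GB,FMS}.
Theorem \ref{thm:main} gives a good memory on a line, with any rate below one and with logical error rate $p^{\Omega(n)}$ at sufficiently small noise strength $p$.
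It also supports universal computation.
In Section \ref{sec:application} we deduce that, for storage, a line needs the same number of qubits as an all-to-all architecture, up to a constant factor.
The price is time: a full round of error correction, or one logical gate, takes $\poly(n)$ steps.

\section{Background and intuition}
\label{sec:background}

A \emph{circuit on a line} is a sequence of layers.
A layer consists of operations on disjoint qubits: single-qubit Clifford gates, the gate $\Tg=\mathrm{diag}(1,e^{i\pi/4})$, CNOT gates between neighbors, and single-qubit $Z$ measurements.
The layers are fixed in advance, except that Pauli gates may depend on earlier outcomes.
These Pauli gates are chosen by a classical computer that is noiseless and instantaneous, and that sees all outcomes.
A \emph{location} is a pair formed by a qubit and a layer, whether or not the qubit is idle.
Logarithms are in base $2$.

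\begin{definition}
Local stochastic noise of strength $p$ selects a random set $F$ of locations such that $\Pr[S\subseteq F]\le p^{|S|}$ for every set $S$.
Before each layer, an adversary with its own quantum memory acts arbitrarily on the qubits whose locations in that layer belong to $F$.
\end{definition}

A faulty gate or measurement can be described by two of the locations next to it.
This model therefore includes faulty operations, at the cost of replacing $p$ by $2\sqrt p$.

We use two known codes.

\begin{lemma}[\cite{AB,GGB,BrK}]
\label{lem:known}
\leavevmode
\begin{enumerate}
\item Let $16t<m\le 2^a$.
There is a stabilizer code on $m$ groups of $a$ qubits, with $a(m-16t)$ logical qubits, in which every Pauli error on at most $4t$ groups can be computed from its syndrome in time $\poly(am)$.
\item There is a $[[15,1,3]]$ stabilizer code on which $\Tg^{\otimes 15}$ acts as a logical $\Tg^\dagger$.
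\end{enumerate}
\end{lemma}

The first is the CSS code of two nested Reed--Solomon codes over $\mathbb F_{2^a}$, of dimensions $8t$ and $m-8t$.
The second is the quantum Reed--Muller code.

Measuring a long check on a line takes a long time, and the qubits must be protected while they wait.
This leads to a hierarchy in which each level simulates a slower and more reliable one \cite{Gacs,AB}.
For the rate to stay constant, the fractions $\gamma_j$ of qubits spent at the successive levels must be summable \cite{YK,GB}.
Suppose that we regard a failed block as arbitrarily damaged.
Then level $j$ is defeated once a fraction of about $\gamma_j$ of its blocks fail, and the error exponent per qubit is multiplied by about $\gamma_j$.
After a growing number of levels, the exponent is sublinear.

The way out is that a failed block is \emph{not} arbitrarily damaged.
Its logical error is determined by the faults that caused it.
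The error may have large weight, but if the faults were few, it belongs to a short list.
A random stabilizer code with $r$ checks corrects any prescribed list of $2^{r/2}$ Pauli errors, whatever their weights; this is the hashing argument of \cite{BDSW}.
We therefore design each level for the list left by the previous one.

To measure the list we use $\sum_E\mu(E)^\theta$, where $\mu(E)$ bounds the probability of the error $E$ and $\theta<1$.
Sums of this R\'enyi type govern how hard it is to guess a random variable \cite{Arikan}.
Passing to the next level will increase $\theta$ by a summable amount, so the exponent does not decay.
Our bookkeeping by sets of witnessing faults is in the spirit of the weight enumerators of \cite{NP}.

There is a circularity to avoid, since the errors made while measuring a code depend on that code.
We avoid it by moving a block into a strongly protected \emph{processor} before we touch its checks.
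Processors are expensive, but each one serves many blocks in turn.

\section{Good memories in one dimension}

\begin{theorem}[Main]
\label{thm:main}
For every $R\in(0,1)$ there are constants $p_0,c,n_0>0$ with the following property.
Let $n\ge n_0$ and $k\le Rn$.
Let $U$ be a product of $T\ge1$ gates on $k$ qubits, each a $\Tg$ gate or a Clifford gate on any one or two qubits.
There are circuits on a line of $n$ qubits, made of $T$ periods of $\poly(n)$ layers and using classical processing of size $\poly(n)$ per layer, such that the following hold.
Under local stochastic noise of any strength $p\le p_0$, and unless $F$ belongs to a family of sets of total probability at most
\[
T\,p^{cn},
\]
\begin{enumerate}
\item the first circuit, preceded by a noiseless encoding into a stabilizer code and followed by a noiseless decoding, applies $U$ exactly;
\item the second circuit, started in $\ket{0^n}$ and using no noiseless quantum operation, outputs $y\in\{0,1\}^k$ with probability $|\bra yU\ket{0^k}|^2$.
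\end{enumerate}
The circuits do not depend on $p$. The encoding and decoding do not depend on $U$.
\end{theorem}

Sections \ref{subsec:processors}--\ref{subsec:doubling} develop the tools, and Section \ref{subsec:proof} assembles them.
We comment on the statement first.

\medskip\noindent\textbf{Discussion:}
\begin{enumerate}
\item Taking every gate to be the identity gives the memory.
In that case the circuit contains no $\Tg$ gate, so the Pauli corrections can be tracked in software and all decoding can wait until the end.

\item The exponent is optimal up to the value of $c$, because independent noise hits all $n$ qubits of a layer with probability $p^n$.
Square and cubic grids contain a path through all their sites, so the theorem applies to them too.

\item The bound of \cite{BFS} is respected because a period is long.
We improve on the rate and the exponent of \cite{GB}, but not on their time overhead, which is quasi-polylogarithmic in the range of errors that they reach.

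\item The threshold $p_0$ that comes out of the proof is extremely small.
The small codes in the hierarchy are shown to exist by a random choice.
They act on $O(\log n)$ qubits and are decoded with lookup tables, whose polynomial size has a degree that depends on $R$.
\end{enumerate}

\subsection{Processors}
\label{subsec:processors}

In this subsection we ignore geometry.
Operations are performed one at a time.
Each is a $\Tg$ gate, or a Clifford gate or Pauli measurement on any one or two qubits.
Pauli corrections are free.

The qubits are grouped into \emph{sites}.
A \emph{fault} applies Pauli operators to at most two sites, just before and just after some operation, and is said to \emph{touch} these sites.
A wrong measurement outcome is a fault of this kind.
We fix the faults and all outcomes, and ignore scalars that do not depend on the encoded state.

A \emph{processor} with parameters $(a,m,t)$ has $m$ sites that hold the code of Lemma \ref{lem:known}.1, and one more site that holds a single \emph{bare} qubit.
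Every site also contains one \emph{helper} qubit.
We call the logical qubits \emph{slots}.
The processor is \emph{clean} if its state is a code state, possibly entangled with other systems, times a Pauli error on at most $2t$ sites.

The next lemma is built from Shor's measurement \cite{Shor}, as are the gadgets of \cite{GB}.

\begin{lemma}
\label{lem:processor}
There are gadgets of $\poly(am)$ operations, using $O(\log t)$ spare slots, for
\begin{enumerate}
\item[(a)] measuring any Pauli operator on the slots, or applying a Clifford gate to one or two slots;
\item[(b)] transferring the bare qubit into an unused slot, or a slot into the bare qubit;
\item[(c)] applying $\Tg$ to a slot.
\end{enumerate}
Call a sequence of gadgets a \emph{session} if it begins by measuring the identity.
Suppose that a session has at most $t$ faults.
Whatever the initial state, the processor is clean after the first gadget and at the end.
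If it was clean initially, the first gadget preserves the encoded state.
Every later gadget of type (a) or (c) is exact.
A transfer is exact if no fault occurs during it, and is otherwise exact up to a Pauli error on the transferred qubit.
The same holds for a joint session of two processors with gadgets of type (a).
\end{lemma}

\begin{proof}
\emph{Votes.}
Consider a list of commuting Pauli operators.
Suppose that each $P$ in the list can be measured by a procedure that applies $(I\pm P)/2$ and Pauli errors on touched sites, and that reports the correct sign if it has no fault.
A \emph{vote} measures the whole list in $t+1$ groups of $t+1$ rounds.
It accepts the outcomes of the first group whose rounds all agree, or those of the first round if there is no such group.

With at most $t$ faults, some group has no fault, so its rounds agree.
The accepted group contains a round without faults, and this round applies the projector $\Pi$ onto the accepted eigenvalues.
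Every other projector, once moved past the Pauli errors to stand next to $\Pi$, acts on it as $0$ or $1$.
The vote therefore acts as
\begin{equation}
\label{eq:vote}
E_2\,\Pi\,E_1,
\end{equation}
where $E_1$ and $E_2$ are Pauli operators on sites touched during the vote.

\emph{Cat measurements.}
Let $P=\bigotimes_iP_i$, where $P_i$ acts on site $i$.
Prepare the helpers in $\ket+$ by measuring and correcting.
Vote on the operators $Z_iZ_{i+1}$ of consecutive helpers, and apply $X$ corrections that set the accepted values to $+1$.
By \eqref{eq:vote}, the helpers are now in the state $\ket{0\cdots0}+\ket{1\cdots1}$, up to Pauli errors on touched sites.

Apply $P_i$ controlled by helper $i$ for each $i$, measure every helper in the $X$ basis, and report the product of the outcomes.
The controlled gates are Clifford gates inside a site, so errors do not leave the touched sites.
The procedure thus measures $P$ in the sense required for a vote.

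\emph{Gadgets (a).}
To measure a logical operator $P$, use cat measurements to vote on the stabilizer generators together with $P$.
Let $C$ be the correction computed from the accepted syndrome; if the decoder finds none, take any Pauli operator with that syndrome.
Apply $C$, and report the accepted value of $P$, reversed if $C$ anticommutes with $P$.

By \eqref{eq:vote}, the output is always $E_2$ times a code state with the reported eigenvalue.
At most $2t$ sites are touched in the session, so the output is clean.
Now suppose that the input is $E_0\ket{\psi}$, where $\ket\psi$ is a code state and $E_0$ acts on at most $2t$ sites.
Then $E_1E_0$ acts on at most $4t$ sites, so $C=E_1E_0$.
The output is $E_2(I\pm P)\ket\psi$ with the reported sign.
For two processors, use the product of the two codes and decode each separately.

With a spare slot in $\ket0$, measuring $P\otimes Y$ and then $X$ on the spare slot applies $I\pm iP$.
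The two signs differ by the Pauli correction $P$, and these rotations generate the Clifford group.

\emph{Gadgets (b).}
A qubit is teleported by preparing the target in $\ket+$, measuring $Z\otimes Z$, measuring $X$ on the source, and correcting the target.
Begin with gadget (a) for the identity.
Use gadget (a) for the steps on the slot alone, a direct measurement for the steps on the bare qubit alone, and a single cat measurement for $Z\otimes Z$.

If the transfer has no fault, its first gadget removes all errors and the rest is exact.
Otherwise, moving the errors past the measurements can only reverse outcomes.
The transferred qubit then receives a Pauli error, the other slots are unaffected, and the remaining errors are on touched sites.

\emph{Gadget (c).}
Let $G_0$ transfer a slot to the bare qubit, apply $\Tg$, and transfer it back.
It is exact if it has no fault, and otherwise it applies some operator to that slot alone.
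Define $G_\ell$ using gadgets (a): encode the slot into $15$ slots by Lemma \ref{lem:known}.2, apply $G_{\ell-1}$ to each in turn, measure the syndrome and correct, decode, and apply the Clifford gate $\Tg^2$.

Again $G_\ell$ acts on its own slot only, and it is exact unless two of its calls are inexact.
It is therefore exact if there are fewer than $2^\ell$ faults.
Take $\ell=\lceil\log(t+1)\rceil$.
This uses $O(\ell)$ spare slots and $15^\ell=\poly(t)$ calls to $G_0$.
\end{proof}

\subsection{Machines and simulations}
\label{subsec:machines}

Every level of the hierarchy is an instance of one abstract device.

\begin{definition}
A \emph{machine} with parameters $(K,\kappa)$ is a row of \emph{cells}.
A cell has one \emph{port} qubit and $K$ \emph{memory} qubits, the latter divided into \emph{pages} of $\kappa$ qubits.
In each \emph{step}, every cell takes part in one \emph{instruction}:
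a Clifford gate (possibly the identity) or Pauli measurement on one port or two neighboring ports,
a $\Tg$ gate on a port,
or an \emph{exchange}, which swaps a port with a memory qubit of the same cell.
Between steps, any Pauli correction computed from earlier outcomes may be applied.

A \emph{page fault} is specified by a page, a step and a Pauli operator $E\neq I$ on $\kappa$ qubits.
It applies $E$ to the page at the start of the step.
An \emph{instruction fault} is specified by a cell and a step.
It applies some Pauli operators, before and after that cell's instruction, to the one or two qubits of the instruction.
\end{definition}

A \emph{program} is a sequence of steps together with a rule for the corrections.
By convention its last step is idle.
A \emph{run} of a program specifies the faults, their Pauli operators, and all measurement outcomes.
We identify a run with the linear operator that it applies.

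Within $s$ consecutive cells, an operation on any two ports takes $O(s)$ steps: swap one port next to the other, operate, and swap it back.
In the same way, any port can be swapped with any memory qubit.
The extra steps only permute qubits.
An instruction fault therefore amounts to Pauli operators on at most two qubits before and after the operation, as required in Section \ref{subsec:processors}.

\begin{definition}
A machine comes with \emph{weights}: $\mu(E)$ for a page fault with operator $E$, and $q\le1$ for an instruction fault.
For $A\ge1$, a random set $\Phi$ of faults is \emph{$A$-bounded} if
$\Pr[S\subseteq\Phi]\le\prod_{\phi\in S}\operatorname{weight}(\phi)^A$ for every set $S$.
For $0<\theta<1$, let
\[
\eta(\theta)=q^{\theta/10}+\sum_{E\neq I}\mu(E)^\theta .
\]
\end{definition}

\begin{definition}
\label{def:simulation}
A machine $M$ \emph{simulates} a machine $M'$ if there are a stabilizer encoding of each cell of $M'$ into consecutive cells of $M$, a noiseless decoding procedure, and a compilation of programs of $M'$ into programs of $M$, with two properties.
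\begin{enumerate}
\item[(i)] Each run of a compiled program, preceded by the encoding and followed by the decoding with any fixed outcomes, is a linear combination of runs of the original program.
We call these runs its \emph{images}.
Their outcomes are the ones that the compiled program reports.
\item[(ii)] Let $\Phi$ be $A$-bounded.
Let $\Phi'$ be either empty or the set of faults of an image of a run with faults in $\Phi$, chosen in any way.
Then $\Phi'$ is $A$-bounded.
\end{enumerate}
\end{definition}

Simulations compose.
To verify (ii), we explain each fault of $M'$ by a set of faults of $M$, called a \emph{witness}.
For such a set $W$, let $w(W)$ be the product of $\mu(E)$ over its page faults and of $q^{1/10}$ over its instruction faults.

\begin{lemma}
\label{lem:witness}
Suppose that each possible fault $\phi'$ of $M'$ has a fixed list of witnesses with $\sum_Ww(W)\le\operatorname{weight}(\phi')$.
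Suppose also that the faults of any image can be assigned witnesses from their lists, made of faults of the run, so that each page fault is used at most once and each instruction fault at most ten times.
Then (ii) holds.
\end{lemma}

\begin{proof}
If $S\subseteq\Phi'$, then $\Phi$ contains all the witnesses of some assignment $(W_{\phi'})_{\phi'\in S}$ that obeys these limits.
For a fixed assignment, the limits imply that this has probability at most $\prod_{\phi'}w(W_{\phi'})^A$.
Summing over assignments and using $A\geq1$,
\[
\Pr[S\subseteq\Phi']\le\prod_{\phi'\in S}\sum_Ww(W)^A\le\prod_{\phi'\in S}\operatorname{weight}(\phi')^A .\qedhere
\]
\end{proof}

The weights of page faults enter $w$ with no loss in the exponent.
This is what will let us use a growing number of levels.

The hierarchy starts from the physical line.
We apply Definition \ref{def:simulation} to it by regarding a Pauli error at a location as an instruction fault of weight $p_0$.
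Noise of strength $p\le p_0$ is then $A$-bounded for $A=\log p/\log p_0$.

\begin{lemma}
\label{lem:base}
For every $\kappa_0$ and $\eta_0>0$, if $p_0$ is small enough, the line simulates a machine with parameters $(\kappa_0,\kappa_0)$ and $\eta(1/4)\le\eta_0$.
It uses $\kappa_0+1$ qubits per cell and $O(\kappa_0)$ layers per step.
\end{lemma}

\begin{proof}
A cell is an interval holding a port and one page, and the encoding and decoding are trivial.
A step takes $D=O(\kappa_0)$ layers.
The first layer applies the Pauli corrections.
The others implement the instruction as a Clifford circuit, at most one $\Tg$ gate or measurement, and another Clifford circuit, all inside the one or two cells involved.

Pauli errors can be moved to the start or the end of the step.
Those on qubits outside the instruction can all be moved to the start.
The errors in these cells thus amount to at most two page faults and one instruction fault.
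Each of them is witnessed by one faulty location among $3(\kappa_0+1)D$, and a location is used at most three times.
Lemma \ref{lem:witness} applies with $\mu(E)=q=3(\kappa_0+1)D\,p_0^{1/10}$, which tends to zero with $p_0$.
\end{proof}

\subsection{Doubling the pages}
\label{subsec:doubling}

The following lemma is the main step.

\begin{lemma}
\label{lem:doubling}
There are absolute constants $C_0$ and $\kappa_{\min}$ such that the following holds.
Let $M$ have parameters $(K,\kappa)$ with $\kappa\ge\kappa_{\min}$.
Let $\frac14\le\theta<\theta'\le\frac12$, let $3\le r\le\kappa$ be an integer, and suppose that $K^{C_0}\eta(\theta)\le1$.
Then $M$ simulates a machine $M'$ with
\[
\kappa'=2\kappa-r,\qquad K'=8\kappa^3K\Big(1-\frac r{2\kappa}\Big),\qquad \eta'(\theta')\le5\cdot2^{-(\theta'-\theta)r}.
\]
A cell of $M'$ occupies $8\kappa^3$ cells of $M$, and a step of $M'$ takes at most $K^{C_0}$ steps of $M$.
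\end{lemma}

\begin{proof}
\textbf{Layout.}
Put $b=2\kappa$, $s=b^3$ and $t=100b$.
A cell of $M'$ consists of $s$ cells of $M$.
Their pages are paired into \emph{blocks} of $b$ qubits.
Each block stores one page of $M'$ in a $[[b,b-r]]$ stabilizer code $Q$, to be chosen below.

The $s$ ports hold a processor with $m=16t+2b$ and $a=\lceil\log m\rceil$.
For large $\kappa_{\min}$, its $O(b\log b)$ qubits fit, and it has one slot for the port of $M'$, $b$ slots for a block, and enough spare slots.
The processor is exposed only to instruction faults.

\textbf{Schedule.}
In a step of $M'$, each cell runs one session for each of its blocks in turn.
Such a session does the following.
\begin{enumerate}
\item It loads the $b$ qubits in order, by swapping each with the bare qubit and transferring it to a slot.
\item It measures the checks of $Q$ and applies a correction.
\item If the instruction is an exchange with this page, it swaps the port slot with the requested logical qubit of $Q$.
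\item It stores the $b$ qubits back in order.
\end{enumerate}
We count each swap with memory as part of the corresponding transfer.
One last session executes the instruction if it is not an exchange.
It is a joint session if the instruction involves two cells.
Pauli corrections of $M'$ are encoded Pauli operators, and hence Pauli corrections of $M$.

Items 2 and 3 need $O(b^2)$ gadgets for any choice of $Q$.
We may therefore pad the sessions to lengths that depend neither on $Q$ nor on the instruction.
A step of $M'$ then takes a fixed number $\tau=\poly(K)$ of steps of $M$, and we choose $C_0$ so that
\begin{equation}
\label{eq:small}
18\,\tau sb\le K^{C_0},\qquad\text{which gives}\qquad 18\,\tau sb\,\eta(\theta)\le1 .
\end{equation}

Let the first of these $\tau$ steps be idle, and count it in the first session.
For the final step of a program, $M$ executes only this idle step.
The decoder performs the rest without noise, which leaves no error.
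It then measures the auxiliary qubits and inverts the encoding.
The final step is thus covered by the analysis below.

\textbf{Choice of $Q$.}
Follow a block from the time it is stored to the time it is loaded in the next step of $M'$.
The errors that it can collect are described by \emph{elementary errors} of two kinds.
\begin{itemize}
\item A page fault $E$ on one of its two pages, in one of the $2\tau$ steps of $M$ concerned, together with a prefix or suffix of that page.
The \emph{effect} is $E$ restricted to this prefix or suffix, since the page may be only partly stored or partly loaded.
The weight is $\mu(E)$.
\item One of the $2\tau s$ possible instruction faults in the cell, together with a qubit of the block and a nontrivial Pauli operator on it.
The effect is this operator, and describes a faulty transfer.
The weight is $q^{1/10}$.
\end{itemize}
This list is the same for all blocks and steps, and it does not depend on $Q$.

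A \emph{history} $h$ is a set of elementary errors.
Its effect $E(h)$ and its weight $w(h)$ are the products of those of its elements.
By \eqref{eq:small}, the $\theta$-th powers of the elementary weights sum to at most $6\tau sb\,\eta(\theta)\le1/3$.
Hence
\begin{equation}
\label{eq:kraft}
\sum_hw(h)^\theta\le e^{1/3}\le2 .
\end{equation}
Call $h$ \emph{likely} if $w(h)\ge2^{-(r-2)}$.
By \eqref{eq:kraft} and $\theta\le1/2$, at most $2^{r/2}$ histories are likely.

Two distinct Pauli errors have the same syndrome in a uniformly random $[[b,b-r]]$ stabilizer code with probability $(2^{2b-r}-1)/(2^{2b}-1)\le2^{-r}$.
There are fewer than $2^{r-1}$ pairs of likely histories.
We can therefore fix a code $Q$ in which distinct effects of likely histories have distinct syndromes.
The correction for such a syndrome is the corresponding effect.
For any other syndrome, it is a fixed Pauli operator with that syndrome.

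Let $L(h)$ be the logical Pauli error that remains when $E(h)$ is corrected.
Then $L(h)=I$ for likely $h$, while \eqref{eq:kraft} gives
\begin{equation}
\label{eq:tail}
\sum_{h\text{ unlikely}}w(h)^{\theta'}\le2\cdot2^{-(\theta'-\theta)(r-2)}\le3\cdot2^{-(\theta'-\theta)r}.
\end{equation}

\textbf{Images.}
Fix a run.
A session is \emph{heavy} if it contains more than $t$ instruction faults.
It is \emph{bad} if it is heavy, or if it directly follows a heavy session of one of its processors.

We follow the run session by session, and write its state as a linear combination of terms.
Each term is a Pauli error applied to an encoded state of $M'$, with the auxiliary qubits and unused slots unentangled from that state.
In each term we maintain two conditions:
\begin{itemize}
\item a processor is clean unless its last session was heavy;
\item unless its last session was bad, the error on a block is the effect of a history made of faults of the run, with one instruction fault chosen for each erroneous transfer.
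\end{itemize}
Both hold after the encoding.
The second is preserved while a block waits, because an instruction fault reaches a memory qubit only during its transfer.

Consider a session that is not bad.
It begins clean, so by Lemma \ref{lem:processor} it is exact apart from errors in transfers.
If the previous session of its block was not bad either, the page of $M'$ suffers $L(h)$, where $h$ is the block's history.
We call this page fault \emph{ordinary}; it is present only if $h$ is unlikely.
If the previous session of the block was bad, the page suffers some Pauli error, and we call this page fault \emph{wild}.
In both cases the error precedes the exchange, and the stored block starts a new history.

Now consider a bad session.
It acts only on its processors and its block, if it has one.
Expand their final state over syndromes and over a basis for the auxiliary qubits and unused slots.
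This gives terms of the required form.
If the session is not heavy, Lemma \ref{lem:processor} lets us take them all to be clean.

In each term, the session has applied some linear operator to the ports and the page concerned.
Any such operator is a linear combination of the intended one with Pauli operators before and after it.
In a block session the intended operator is unitary, so all the Pauli operators can be put before it.
The session therefore amounts to one instruction fault of $M'$ and at most one page fault, which we also call wild.
This proves (i).

\textbf{Witnesses.}
An ordinary page fault is witnessed by the faults in its history.
These faults are distinct, so the witness has weight $w(h)$.
No fault lies in two histories: a page of $M$ belongs to one block, loading ends before storing begins, and the transfers of a cell do not overlap.

An instruction fault or wild page fault of $M'$ is witnessed by $t+1$ instruction faults from the heavy session responsible for it.
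That session lies within three given cells and three given steps of $M'$.
By \eqref{eq:small}, these witnesses have total weight at most
\[
(9\tau s\,q^{1/10})^{t+1}\le2^{-t}.
\]
A heavy session makes at most three sessions bad.
A bad session causes at most one instruction fault and two wild page faults, one in its own step and one in the next.
Counting its possible use in a history, an instruction fault of $M$ is used at most ten times.

Lemma \ref{lem:witness} now gives (ii) with the weights
\[
q'=2^{-t},\qquad \mu'(L)=q'+\sum_{h\text{ unlikely},\ L(h)=L}w(h).
\]
Finally, use $(x+y)^{\theta'}\le x^{\theta'}+y^{\theta'}$, the bound \eqref{eq:tail}, $\theta'\ge1/4$ and $t=100b$:
\[
\eta'(\theta')\le2^{-5b/2}+4^b\,2^{-25b}+3\cdot2^{-(\theta'-\theta)r}\le5\cdot2^{-(\theta'-\theta)r}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:proof}

\begin{proof}
Let $\epsilon=(1-R)/5$.

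\textbf{A tower of small total redundancy.}
Let $M_0$ be the machine of Lemma \ref{lem:base}, with $\kappa_0$ a large constant, $\theta_0=1/4$ and $\eta_0(\theta_0)\le2^{-\kappa_0^{1/5}}$.
This fixes $p_0$.
Obtain $M_{j+1}$ from $M_j$ by Lemma \ref{lem:doubling}, with
\[
r_j=\lceil\kappa_j^{1/2}\rceil,\qquad\theta_{j+1}=\theta_j+\kappa_j^{-1/4}.
\]
We have $\frac32\kappa_j\le\kappa_{j+1}\le2\kappa_j$.
For large $\kappa_0$, it follows that $\theta_j\le3/8$ for all $j$, and that
\[
\frac{\kappa_0}{\kappa_0+1}\prod_{j\geq 0}\Big(1-\frac{r_j}{2\kappa_j}\Big)\ge1-\epsilon .
\]
Thus every $M_j$ has at least $1-\epsilon$ memory qubits per physical qubit.

We check by induction that $\eta_j(\theta_j)\le2^{-\kappa_j^{1/5}}$.
Since $j=O(\log\kappa_j)$, we have
\[
K_j\le\kappa_0\prod_{i<j}8\kappa_i^3=2^{O(\log^2\kappa_j)},
\]
with an absolute constant.
For large $\kappa_0$, the induction hypothesis therefore gives $K_j^{C_0}\eta_j(\theta_j)\le1$.
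The lemma applies, and yields $\eta_{j+1}(\theta_{j+1})\le5\cdot2^{-\kappa_j^{1/4}}\le2^{-\kappa_{j+1}^{1/5}}$.

\textbf{One level of constant redundancy.}
Let $C_1\geq1$ be an absolute constant, fixed below.
Let $J$ be the first index with $\epsilon\kappa_J\ge16(C_1+1)\log n$.
Apply Lemma \ref{lem:doubling} to $M_J$ with $r=\lceil\epsilon\kappa_J\rceil$ and $\theta'=1/2$, and call the result $M_*$.
Its page size satisfies $\kappa_J\le\kappa_*\le2\kappa_J=O(\log n)$.
Since $\theta'-\theta_J\ge1/8$, we have, for large $n$,
\begin{equation}
\label{eq:top}
n^{C_1}\eta_*(1/2)\le5\,n^{C_1}2^{-\epsilon\kappa_J/8}\le2^{-\epsilon\kappa_*/32}.
\end{equation}
The exponent of a page is now a constant fraction of its size.

A cell of $M_*$ has length $2^{O((\log\log n)^2)}$, and a step takes $2^{O((\log\log n)^3)}$ layers.
Both are $o(n)$.
Fill the line with as many cells as fit.
For large $n$, the total number $N$ of pages satisfies $N\kappa_*\ge(1-3\epsilon)n$.

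\textbf{The outer processor.}
Regard the pages of $M_*$ as the sites of one processor, with
\[
a=\kappa_*-1,\qquad m=N-1,\qquad t=\lfloor\epsilon N/16\rfloor .
\]
The remaining page holds the bare qubit and its helper.
Note that $m\le2^a$.
After setting aside the $O(\log n)$ spare slots, at least $(1-4\epsilon)n-o(n)\ge Rn$ slots are left.

To perform an operation, bring its one or two qubits into neighboring ports, operate, and return them.
The ports hold nothing else of value.
A page fault touches one site and an instruction fault at most two, so Lemma \ref{lem:processor} applies.

A \emph{period} is a session that applies one gate of $U$.
The final idle step belongs to the last period, and the decoder ends by correcting and inverting the outer code.
Choose $C_1$ so that $n^{C_1}$ bounds the number of steps in any session of at most $3n$ gadgets, multiplied by the number of pages and cells.
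Each period takes $\poly(n)$ layers.
The classical processing consists of Reed--Solomon decoding, linear algebra, and lookups in tables with $2^{O(\log n)}$ entries.

\textbf{The failure probability.}
Call $F$ \emph{harmful} if some run of the line with Pauli errors in $F$ has an image in $M_*$ with more than $t$ faults in some period.
For each harmful $F$, let $\Phi_*$ be the set of faults of one such image.
For other $F$, let $\Phi_*$ be empty.
By (ii), $\Phi_*$ is $A$-bounded with $A=\log p/\log p_0$.

The weights of all possible faults in one period sum to at most $n^{C_1}\eta_*(1/2)$.
By \eqref{eq:top} and $N\kappa_*\geq 2n/5$,
\[
\Pr[F\text{ is harmful}]\le T\big(n^{C_1}\eta_*(1/2)\big)^{A(t+1)}
\le T\,2^{-A\epsilon^2N\kappa_*/512}
\le T\,2^{-A\epsilon^2n/1280}.
\]
For large $n$ this is at most $\frac12Tp^{cn}$, where $c=\epsilon^2/(2000\log(1/p_0))$.

\textbf{Claim 1.}
Let $F$ not be harmful.
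By Lemma \ref{lem:processor}, every image of a run with Pauli errors in $F$ acts on the logical qubits as a multiple of $U$.
By (i), so does the run itself.
For a general adversary, purify its action, fix all outcomes, and expand its operators in the Pauli basis on the locations of $F$.
Every term acts as a multiple of $U$.
The logical qubits therefore undergo $U$, and they are uncorrelated with the adversary and the outcomes.

\textbf{Claim 2.}
In each use of Lemma \ref{lem:doubling}, replace the noiseless encoding by one additional idle step of $M'$.
Whatever its input, a session that is not heavy ends clean, and it stores a code state of $Q$ up to the errors of a new history.
After the additional step, the two conditions in the proof of that lemma therefore hold, with $M'$ in some state.
By induction, $M_*$ starts in some state, and its later faults are $A$-bounded.

In the first period, measure $Z$ on the $k$ data slots and correct them to $\ket{0^k}$ before applying the first gate.
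By Lemma \ref{lem:processor}, this works from any state.
End the last period by measuring $Z$ on the same slots, and output the reported string $y$.

It remains to check the distribution of $y$.
Cut the circuit just before these last measurements.
Consider two continuations: the actual one, and noiseless decoding.
Exclude the sets $F$ that are harmful for either; they have total probability at most $Tp^{cn}$.

All our expansions were made one session at a time, by identities that hold for every encoded state with coefficients that do not depend on it.
The purified state of the line, the outcomes and the adversary at the cut is therefore $\Lambda U\ket{0^k}$, where $\Lambda$ is a linear map defined on all $k$-qubit states.
For the same reason, both continuations can be evaluated on $\Lambda\ket\varphi$ for any $\ket\varphi$.

Noiseless decoding gives $\ket\varphi\otimes\ket g$ for a fixed vector $\ket g$.
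Since $\Lambda U\ket{0^k}$ is normalized, $\Lambda$ is an isometry.
The actual continuation, followed in thought by the decoder, gives
\[
\sum_y\langle y|\varphi\rangle\,\ket y\otimes\ket{g_y},
\]
where $\ket{g_y}$ does not depend on $\ket\varphi$ and contains the report $y$.
This continuation preserves norms, so taking $\ket\varphi=\ket y$ shows that each $\ket{g_y}$ is a unit vector.
Hence $y$ is reported with probability $|\bra yU\ket{0^k}|^2$.
\end{proof}

\section{Application of the Main theorem to the cost of locality}
\label{sec:application}

We now return to Question 2, and then compare our result with the bounds on codes.

\subsection{The number of qubits}

We measure error in trace distance, allowing the input to be entangled with a reference system.
Noiseless encoding, decoding and classical control are allowed in both directions of the next statement.

\begin{corollary}
\label{cor:space}
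For every $\epsilon>0$ there are $p_0,C>0$ such that the following holds for all $p\le p_0$, $k,T\geq1$ and $\delta\le1/4$.
A line of
\[
(1+\epsilon)k+C\Big(1+\frac{\log(T/\delta)}{\log(1/p)}\Big)
\]
qubits can store $k$ qubits for $T$ layers, or apply $T$ Clifford and $\Tg$ gates to them, with error at most $\delta$ under any local stochastic noise of strength $p$.
Conversely, for any connectivity, the storage task requires
\[
n\ge\max\Big\{k,\ \frac{\log(T/3\delta)}{\log(1/p)}\Big\}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $R=1/(1+\epsilon)$ and with $n$ large enough that $Tp^{cn}\le\delta$.
For storage, $T$ layers meet at most $T$ periods, and the decoder can finish the last one.

The converse is an elementary form of the bounds in \cite{FMS,BHT}.
Let the input be maximally entangled with the reference.
From $n$ qubits and any classical data, this state can be recovered with fidelity at most $2^{n-k}$, so $n\ge k$.

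Next, let every location be faulty independently with probability $p$, and let a fault reset its qubit.
If all $n$ qubits are reset in one layer, the fidelity is at most $1/2$.
Thus $2\delta\ge1-(1-p^n)^T\ge1-e^{-Tp^n}$.
For $\delta\le1/4$ this gives $Tp^n\le3\delta$.
\end{proof}

\subsection{The nonlocality of the stored code}

\begin{corollary}
\label{cor:code}
For $k=\lfloor Rn\rfloor$, the stabilizer code in Theorem \ref{thm:main} has distance at least $cn$.
In any layout in the plane with qubits at least unit distance apart, every set of generators of its stabilizer has $\Omega(n)$ interactions of length $\Omega(\sqrt n)$.
\end{corollary}

\begin{proof}
Let $S$ be a set of fewer than $cn$ locations in the first layer.
The noise that selects $S$ with probability $p^{|S|}$, and nothing otherwise, has strength $p$.
Since $p^{|S|}>p^{cn}$, the set $S$ is not exceptional for $T=1$, and so all errors on it are corrected.

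Dai \& Li \cite[Theorem 1.2]{DL} show that a stabilizer code in the plane with $kd^2/n$ above an absolute constant has $\Omega(\max(k,d))$ interactions of length $\Omega(d/\sqrt n)$.
This gives the second statement.
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item The stored code is as nonlocal as \cite{BK,DL} say that a good code must be.
Its checks are long, but all the gates that measure them are short.

\item Our hierarchy resembles the stacked architecture of \cite{BK}, with longer checks measured less often, as proposed in \cite{BG}.
It escapes the bounds on that model because its checks are not of bounded weight, and because its top level has a number of checks proportional to $n$.
\end{enumerate}

\section{Conclusions}

We asked how much nonlocality a noisy memory needs in order to perform like a good code.
With noiseless classical control and sufficiently weak noise, nearest-neighbor quantum operations on a line are enough.
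They allow any rate below one, a logical error rate $p^{\Omega(n)}$, and universal computation.
For storage, long-range gates can save at most a constant factor in the number of qubits.

Two questions remain.
Our gates take polynomial time, and the bounds of \cite{BFS} show that some slowdown of syndrome extraction is necessary; the best tradeoff between time, exponent and nonlocality is not known.
We also rely on a classical computer that sees the whole line.
We do not know whether a good memory exists when the classical processing is itself local and noisy.

\end{document}
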